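\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}

\title{Recognizing the Spectra of an Out-of-Sample Extension Is NP-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that a data set is split into $d$ training points and $s$ test points. A kernel on it has three natural spectra: that of the training set, that of the Nystr\"om-type out-of-sample extension, and that obtained by retraining on all points. Wang measured the error of the extension by inequalities among them. We ask how far such inequalities can be improved, that is, which triples of spectra occur. Any two of the three are restricted only by interlacing. For $s\le2$ we give a necessary and sufficient condition on the whole triple, which can be checked in polynomial time. For every fixed $s\ge4$ we prove that deciding whether a triple occurs is NP-hard. Hence, unless $\mathrm{NP}=\mathrm{coNP}$, the known inequalities cannot be completed even by exponentially many efficiently checkable new ones. Unconditionally, for $d=5n+2$ we construct a line segment that meets the set of occurring triples in at least $2^n$ separate pieces. The results apply equally to the eigenvalues, Ritz values and harmonic Ritz values of a positive definite matrix.
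\end{abstract}

\section{Introduction}

Kernel methods for dimensionality reduction represent data by the eigenfunctions of a kernel. When a test set $\mathbf{Z}$ joins a training set $\mathbf{X}$, one may retrain on $X=\mathbf{X}\cup\mathbf{Z}$, or extend the existing eigenfunctions by the Nystr\"om formula \cite{Bengio,CoifmanLafon}. The second choice is much cheaper, so one wants to know how the two outcomes are related.

Wang \cite{Wang} studied this relation through three spectra. They are the spectrum $\Sigma=(\sigma_j)$ of the kernel $k$ on $\mathbf{X}$, the spectrum $\Gamma=(\gamma_j)$ of the extended kernel $\hat k$ on $X$, and the spectrum $\Lambda=(\lambda_j)$ of $k$ on $X$. Corollary~16 of \cite{Wang} gives $\lambda_j\ge\gamma_j\ge\sigma_j$ and bounds the two differences by norms of auxiliary kernels.

How far can such a comparison be taken? The strongest possible result would be a complete list of the relations among $\Lambda$, $\Gamma$ and $\Sigma$. There are good reasons to expect one. For any two of the spectra, the interlacing inequalities form such a list \cite{FanPall,Thompson}. If $\Sigma$ is replaced by the spectrum of $k_0=k-\hat k$, the question for three spectra becomes Horn's problem on sums of symmetric matrices. Its solution set is a convex polyhedral cone, and membership can be tested by a linear program of polynomial size \cite{Fulton,Klyachko,KnutsonTao}.

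The same three spectra appear in numerical linear algebra, where $\Sigma$ and $\Gamma$ are the \emph{Ritz values} and the \emph{harmonic Ritz values} of a matrix on one subspace. Their relation for Krylov subspaces was studied in \cite{PPV}, and the eigenvalue bounds they provide in \cite{Beattie}. Du \cite{Du} prescribed harmonic Ritz values for matrices that need not be symmetric. Recently, Nakatsukasa and Tang \cite{NT} showed that the Nystr\"om method extracts leading eigenvalues more accurately than the Rayleigh--Ritz method. To our knowledge, neither a description of the possible triples for general subspaces nor an obstruction to one was known.

This paper shows that the answer depends on the number $s$ of test points. For $s\le2$ we obtain a complete and efficient criterion (Theorem~\ref{th:two}). For $s\ge4$ we encode any instance of the subset sum problem in a line segment of triples (Theorem~\ref{th:main}). Thus the set of possible triples is exponentially far from convex, and recognizing it is NP-hard when the numbers are written in binary. The case $s=3$ remains open.

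Section~2 sets up the matrix model. Section~3 gives complete criteria in two special cases. Section~4 encodes subset sums by intervals for the spectra, using two test points. Section~5 turns these intervals into exact spectra with two more test points and derives the lower bounds.

\section{Preliminary}

Let $X=\{x_1,\dots,x_m\}$ carry positive weights $\mu_i$, let $\mathbf{X}=\{x_1,\dots,x_d\}$, and put $s=m-d$. We take $k$ to be strictly positive definite; singular kernels are treated at the end of Section~5. The integral operator of $k$ is represented by $K=[\sqrt{\mu_i\mu_j}\,k(x_i,x_j)]$, and every real positive definite matrix arises in this way. Let $E$ consist of the first $d$ columns of the identity. The training kernel and its extension are represented by
\[
K_{11}=E^TKE,\qquad \hat K=KE\,K_{11}^{-1}E^TK .
\]
All lists of numbers below are positive and nonincreasing. We identify a list with its diagonal matrix, and $\preceq$ denotes the semidefinite order.

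\begin{definition}
A triple $(\Lambda,\Gamma,\Sigma)$ of lists of lengths $d+s$, $d$, $d$ is called realizable if, for some positive definite $K$, these lists are the nonzero eigenvalues of $K$, $\hat K$ and $K_{11}$, respectively.
\end{definition}

The $\gamma_j$ are the eigenvalues of $(E^TKE)^{-1}E^TK^2E$, which is the definition of harmonic Ritz values. We use a more symmetric description. Let $\cV\subset\R^m$ be a $d$-dimensional subspace, and let the columns of $V$ be an orthonormal basis of it. Denote by $\gamma_j(\cV)$ the eigenvalues of $V^T\Lambda V$ and by $\sigma_j(\cV)$ those of $(V^T\Lambda^{-1}V)^{-1}$.

\begin{proposition}\label{pr:model}
A triple is realizable if and only if some subspace $\cV$ has $\gamma_j(\cV)=\gamma_j$ and $\sigma_j(\cV)=\sigma_j$ for all $j$.
\end{proposition}
\begin{proof}
Write $K=U\Lambda U^T$ and $\Phi=\Lambda^{1/2}U^T$, so that $K=\Phi^T\Phi$ and $\Lambda=\Phi\Phi^T$. The matrix $V=\Phi EK_{11}^{-1/2}$ has orthonormal columns. We have $V^T\Lambda^{-1}V=K_{11}^{-1}$, and $\hat K=\Phi^TVV^T\Phi$ has the same nonzero eigenvalues as $V^T\Lambda V$. As $U$ runs over the orthogonal matrices, the column space of $V$ runs over all $d$-dimensional subspaces.
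\end{proof}

Let the columns of $W$ be an orthonormal basis of $\cV^\perp$. We call the $s\times s$ function
\[
\Omega(z)=W^T(\Lambda-zI)^{-1}W=\sum_\alpha\frac{Q_\alpha}{\alpha-z}
\]
the \emph{resolvent} of $\cV$. Here $\alpha$ runs over the distinct entries of $\Lambda$, and $Q_\alpha=W_\alpha^TW_\alpha$, where $W_\alpha$ consists of the corresponding rows of $W$. Thus a function of this form is a resolvent exactly when
\begin{equation}\label{eq:Q}
Q_\alpha\succeq0,\qquad \sum_\alpha Q_\alpha=I,\qquad \operatorname{rank}Q_\alpha\le\text{the multiplicity of }\alpha .
\end{equation}
The middle condition says that $-z\Omega(z)\to I$ at infinity. For any triple, put
\[
\Delta(z)=\frac{\prod_j(\gamma_j-z)}{\prod_i(\lambda_i-z)},\qquad
\Theta(z)=\frac{\prod_j(1-z/\sigma_j)}{\prod_i(1-z/\lambda_i)} .
\]

\begin{proposition}\label{pr:res}
The subspace $\cV$ realizes the triple if and only if
\begin{equation}\label{eq:det}
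\det\Omega(z)=\Delta(z),\qquad \det(I+z\Omega(z))=\Theta(z).
\end{equation}
In that case, for real $z$ outside $\Lambda$ and $\Gamma$, the number of negative eigenvalues of $\Omega(z)$ is
\begin{equation}\label{eq:inertia}
\#\{i:\lambda_i<z\}-\#\{j:\gamma_j<z\}.
\end{equation}
\end{proposition}
\begin{proof}
In the basis $[V,W]$, the matrix $\Omega(z)^{-1}$ is the Schur complement of $V^T\Lambda V-zI$ in $\Lambda-zI$. Determinants multiply and inertias add under Schur complementation \cite{HJ}. The same argument applies to $I+z\Omega(z)=W^T(I-z\Lambda^{-1})^{-1}W$. Finally, given $\Lambda$, the functions $\Delta$ and $\Theta$ determine $\Gamma$ and $\Sigma$.
\end{proof}

Note that $\Gamma$ is the spectrum of $K_{11}+K_{11}^{-1/2}K_{12}K_{21}K_{11}^{-1/2}$, where the second term may be any positive semidefinite matrix of rank at most $s$. The classical interlacing theorems and their converses \cite{FanPall,Thompson} therefore give the following.

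\begin{proposition}\label{pr:pairs}
Put $\gamma_j=0$ for $j>d$. The pairs $(\Lambda,\Gamma)$, $(\Lambda,\Sigma)$ and $(\Gamma,\Sigma)$ can be completed to realizable triples if and only if, respectively,
\[
\lambda_j\ge\gamma_j\ge\lambda_{j+s},\qquad \lambda_j\ge\sigma_j\ge\lambda_{j+s},\qquad \gamma_j\ge\sigma_j\ge\gamma_{j+s}\qquad(1\le j\le d).
\]
\end{proposition}

\section{Complete Criteria in Two Special Cases}

We begin with a relation that involves all three spectra.

\begin{lemma}\label{lm:vec}
For each $j$ there is a unit vector $v\in\cV$ with $v^T\Lambda v\le\gamma_j(\cV)$ and $v^T\Lambda^{-1}v\le1/\sigma_j(\cV)$. There is also one with both inequalities reversed.
\end{lemma}
\begin{proof}
The two inequalities hold on subspaces of $\cV$ of dimensions $d-j+1$ and $j$, which share a nonzero vector. For the reversed inequalities the dimensions are exchanged.
\end{proof}

\begin{theorem}\label{th:polygon}
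Let $\Pi$ be the convex hull of the points $(\lambda_i,1/\lambda_i)$. Every realizable triple satisfies $(\gamma_j,1/\sigma_j)\in\Pi$ for all $j$. If each entry of $\Lambda$ has multiplicity at least $d$, this condition is also sufficient.
\end{theorem}
\begin{proof}
For a unit vector $v$, the point $(v^T\Lambda v,v^T\Lambda^{-1}v)$ lies in $\Pi$. By Lemma~\ref{lm:vec}, $(\gamma_j,1/\sigma_j)$ lies between two points of $\Pi$ in the coordinatewise order. All sides of $\Pi$ have negative slope, so the point belongs to $\Pi$.

Conversely, write $(\gamma_j,1/\sigma_j)$ as a convex combination $\sum_\alpha\theta_{j\alpha}(\alpha,1/\alpha)$. Choose orthonormal eigenvectors $e_{\alpha1},\dots,e_{\alpha d}$ for each $\alpha$. The vectors $v_j=\sum_\alpha\sqrt{\theta_{j\alpha}}\,e_{\alpha j}$ span the required subspace.
\end{proof}

For $d=1$, the sides of $\Pi$ are the familiar inequalities of Temple and Kantorovich type. Our second criterion allows arbitrary multiplicities. It recovers a matrix function from its characteristic polynomial, an idea that Speyer \cite{Speyer} applied to Horn's problem.

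\begin{theorem}\label{th:two}
For $s=1$, a triple is realizable if and only if $\lambda_j\ge\gamma_j\ge\lambda_{j+1}$ for all $j$ and $\Theta=1+z\Delta$. For $s=2$, put
\[
T(z)=\frac{\Theta(z)-1-z^2\Delta(z)}{z}.
\]
Then a triple is realizable if and only if the following hold:
\begin{enumerate}
\item at each entry $\alpha$ of $\Lambda$, both $(\alpha-z)T(z)$ and $(\alpha-z)^2\Delta(z)$ have finite nonnegative limits;
\item $T(z)^2\ge4\Delta(z)$ for all real $z$ outside $\Lambda$.
\end{enumerate}
For rational data, both criteria can be checked in polynomial time.
\end{theorem}
\begin{proof}
The case $s=1$ follows from Propositions~\ref{pr:res} and~\ref{pr:pairs}. Let $s=2$. For a realizable triple, \eqref{eq:det} gives $T=\Tr\Omega$. The two limits are $\Tr Q_\alpha$ and $\det Q_\alpha$, and the second condition says that $\Omega(z)$ has real eigenvalues.

Conversely, assume both conditions. Since $\Theta(0)=1$, the function $T$ is regular at $0$. At infinity, $T=-2/z+O(z^{-2})$ and $T^2-4\Delta=O(z^{-3})$. Put $p(z)=\prod_\alpha(\alpha-z)$. Then $p^2(T^2-4\Delta)$ is a nonnegative polynomial, so it equals $g_1^2+g_2^2$ for real polynomials $g_1,g_2$. Necessarily $g_i/p=o(1/z)$. Define
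\[
\Omega=\frac12\begin{bmatrix}T+g_1/p&g_2/p\\ g_2/p&T-g_1/p\end{bmatrix}.
\]
Its poles are simple and lie in $\Lambda$, we have $-z\Omega\to I$, and \eqref{eq:det} holds. Each $Q_\alpha$ has nonnegative trace and determinant. If $\alpha$ has multiplicity one, then $\Delta$ has at most a simple pole there, so $\det Q_\alpha=0$. Hence \eqref{eq:Q} holds.

The limits are computed by cancelling factors. Nonnegativity of a polynomial is tested by square-free factorization and Sturm's theorem.
\end{proof}

\section{Encoding Subset Sums with Two Test Points}

The encoding rests on the following observation. If two $2\times2$ matrices satisfy $0\preceq P,N\preceq cI$ and $P+N$ is singular, then $P-N$ has rank at most one. In a sum of such differences, each term can contribute up to $c$ to the largest eigenvalue or down to $-c$ to the smallest, but it cannot contribute to both. Asking both extreme eigenvalues to be large in modulus therefore asks for a partition of the numbers $c$. We impose approximate versions of all these conditions by confining the spectra to intervals.

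\begin{definition}
A system of windows is a family of intervals $[\ell_j,u_j]$ with $u_1>\ell_1\ge u_2>\ell_2\ge\dots\ge u_d>\ell_d$. A subspace $\cV$ fits the windows with margin $\delta\in\R$ if
\[
\ell_j+\delta\le\sigma_j(\cV)\quad\text{and}\quad\gamma_j(\cV)\le u_j-\delta\qquad(1\le j\le d).
\]
\end{definition}

Since $\sigma_j(\cV)\le\gamma_j(\cV)$, both numbers then lie in $[\ell_j+\delta,u_j-\delta]$.

\subsection{The eigenvalues and the windows}

Fix positive integers $a_1,\dots,a_n$ with sum $A$, and a real number $t\in[0,A]$. A \emph{subset sum} is a number $\sum_{j\in J}a_j$ with $J\subset\{1,\dots,n\}$. Put
\begin{equation}\label{eq:par}
M=900n^2A,\qquad c_j=Ma_j,\qquad S=MA,\qquad D=D_0S^3,\qquad \epsilon=D^{-30},
\end{equation}
where the integer $D_0$ is a sufficiently large absolute constant. In this section, $O(\cdot)$ hides absolute constants. We write $o(y)$ for a quantity whose ratio to $y$ tends to $0$ as $D_0\to\infty$, uniformly in all other data. Matrix errors are symmetric and are measured in the spectral norm.

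We choose three families of points:
\begin{equation}\label{eq:points}
\begin{aligned}
&\text{probes:}&&\xi_0=D^7-D^3,\quad \xi_j=D^7+jD^2,\quad \xi_{n+1}=D^7+D^3;\\
&\text{zeros }\zeta\text{:}&&\zeta_j^-=\xi_j-2D,\quad \zeta_j^+=\xi_j+2D;\\
&\text{nodes }\alpha\text{:}&&\xi_j-3D,\quad \xi_j+D,\quad D^7+2D^3,
\end{aligned}
\end{equation}
where $1\le j\le n$. They are at least $D$ apart and lie in an interval of length $3D^3$. Let $\Lambda'$ list every node twice and every probe once. Its length is $d+2$, where $d=5n+2$. In this section all subspaces are taken with respect to $\Lambda'$.

The $2n$ zeros interlace the $2n+1$ nodes. Hence
\begin{equation}\label{eq:f}
f(z)=\frac{\prod_\zeta(\zeta-z)}{\prod_\alpha(\alpha-z)}=\sum_\alpha\frac{p_\alpha}{\alpha-z},\qquad p_\alpha>0,\quad\sum_\alpha p_\alpha=1,
\end{equation}
where $\alpha$ now runs over the nodes. On the interval just mentioned, $f'\ge1/(9D^6)$. The probe $\xi_0$ lies to the left of all nodes, and every other probe lies between a zero and the next node. Therefore
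\begin{equation}\label{eq:fb}
\frac1{9D^5}\le f(\xi_i)\le\frac1D,\qquad\qquad \frac{f(z)}{z-\zeta}\ge\frac1{9D^6}\quad\text{for }|z-\zeta|\le2S .
\end{equation}
Define
\begin{equation}\label{eq:phi}
\phi_0=1+\frac{Mt-3n}{D^3},\qquad \phi_j=1-\frac1{2D}\quad(1\le j\le n),\qquad \phi_{n+1}=1+\frac{S-Mt-3n}{D^3},
\end{equation}
and put $\omega_i=f(\xi_i)\phi_i$ and $\tau_i=1/\xi_i$. Then $D^{-6}\le\omega_i\le2/D$ and $\frac12D^{-7}\le\tau_i\le2D^{-7}$. Our $d$ windows, to be numbered from right to left, are
\begin{equation}\label{eq:win}
\begin{aligned}
&\zeta_j^-+[-1,1],\qquad \zeta_j^-+[1,c_j+1] &&(1\le j\le n),\\
&\zeta_j^++[-1,1],\qquad \zeta_j^++[-c_j-1,-1] &&(1\le j\le n),\\
&\xi_i+[\epsilon\omega_i,\ \epsilon(\omega_i+\tau_i)] &&(0\le i\le n+1).
\end{aligned}
\end{equation}

\subsection{Estimates of the resolvent}

\begin{lemma}\label{lm:form}
Every resolvent has the form
\begin{equation}\label{eq:form}
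\Omega(z)=f(z)\Big(F(z)+\sum_{i=0}^{n+1}\frac{b_ib_i^T}{f(\xi_i)(\xi_i-z)}\Big),\qquad F(z)=I+\sum_\zeta\frac{R_\zeta}{\zeta-z},
\end{equation}
where the $R_\zeta$ are symmetric $2\times2$ matrices and $b_ib_i^T=Q_{\xi_i}$. Conversely, \eqref{eq:form} is a resolvent whenever all $\|R_\zeta\|\le2S$ and all $|b_i|^2\le D^5\epsilon$.
\end{lemma}
\begin{proof}
The function $\Omega/f$ is regular at the nodes, has at most simple poles at the zeros and probes, and tends to $I$ at infinity. This gives \eqref{eq:form}. Conversely, \eqref{eq:form} has poles only at nodes and probes, with $Q_\alpha=p_\alpha(I+o(1))$ and $Q_{\xi_i}=b_ib_i^T$. Also $-z\Omega\to I$. Hence \eqref{eq:Q} holds.
\end{proof}

We write
\[
P_j=R_{\zeta_j^-},\qquad N_j=-R_{\zeta_j^+},\qquad B=\sum_{j=1}^n(P_j-N_j),\qquad G_i=f(\xi_i)F(\xi_i).
\]

\begin{lemma}\label{lm:est}
In \eqref{eq:form}, assume that all $|b_i|^2\le D^5\epsilon$, and put $\rho=\max(S,\max_\zeta\|R_\zeta\|)$. For $|z-\zeta|\le2S$, both $\Omega(z)$ and $\Omega(z)+I/z$ have the form
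\begin{equation}\label{eq:nearzero}
\frac{f(z)}{z-\zeta}\Big((z-\zeta)I-R_\zeta+o(\rho/S)\Big).
\end{equation}
Assume in addition that $\rho\le2S$. Then, for $1\le j\le n$,
\begin{equation}\label{eq:F}
F(\xi_j)=I-\frac{P_j+N_j+o(1)}{2D},\quad F(\xi_0)=I+\frac{B+o(1)}{D^3},\quad F(\xi_{n+1})=I-\frac{B+o(1)}{D^3}.
\end{equation}
Moreover, for $0<z-\xi_i\le\epsilon$, the numbers $\det\Omega(z)$ and $\det(I+z\Omega(z))$ are positive multiples of
\begin{equation}\label{eq:nearprobe}
\begin{aligned}
&z-\xi_i-(1+O(D^{-13}))\,b_i^TG_i^{-1}b_i,\\
&z-\xi_i-(1+O(D^{-13}))\,b_i^T(G_i+\tau_iI)^{-1}b_i,
\end{aligned}
\end{equation}
respectively.
\end{lemma}
\begin{proof}
By \eqref{eq:fb}, $|b_i|^2/f(\xi_i)\le D^{-19}$. Near $\zeta$, the terms of $\Omega/f$ that belong to other zeros or to probes therefore add up to $O(n\rho/D)$. After multiplication by $z-\zeta$ they are $O(nS\rho/D)=o(\rho/S)$. Adding $I/z$ contributes $(z-\zeta)/(zf(z))=O(1/D)$ to the bracket in \eqref{eq:nearzero}. This proves the first claim.

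For \eqref{eq:F}, note that $\zeta_j^\pm-\xi_j=\pm2D$, while the other zeros contribute $O(nS/D^2)$ to $F(\xi_j)$. Also, for every zero, both $1/(\zeta-\xi_0)$ and $1/(\xi_{n+1}-\zeta)$ equal $D^{-3}+O(nD^{-4})$. The resulting error is $O(n^2S/D^4)=o(D^{-3})$.

Finally, let $0<z-\xi_i\le\epsilon$ and put $H=\Omega(z)-b_ib_i^T/(\xi_i-z)$. Then
\[
H=f(z)F(z)+\frac{f(z)-f(\xi_i)}{\xi_i-z}\,\frac{b_ib_i^T}{f(\xi_i)}+\sum_{l\ne i}\frac{f(z)}{\xi_l-z}\,\frac{b_lb_l^T}{f(\xi_l)}=G_i+O(D^{-19}),
\]
because $f$, $F$ and their derivatives are $O(1)$ on $[\xi_i,\xi_i+\epsilon]$. By \eqref{eq:fb} and \eqref{eq:F}, $G_i\succeq D^{-6}I$. Thus $H$ lies between $(1\pm O(D^{-13}))G_i$, and $H+I/z$ lies between $(1\pm O(D^{-13}))(G_i+\tau_iI)$. Now use
\[
\det\Omega(z)=\frac{\det H}{z-\xi_i}\,\big(z-\xi_i-b_i^TH^{-1}b_i\big)
\]
and the same identity for $\Omega(z)+I/z$.
\end{proof}

\subsection{Subspaces that fit the windows}

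\begin{theorem}\label{th:win}
The list $\Lambda'$ and the windows \eqref{eq:win} have the following properties.
\begin{enumerate}
\item If $t$ is a subset sum, then some subspace fits with margin $\epsilon^2$.
\item If some subspace fits with margin $-\epsilon^2$, then $t$ is within $1/3$ of a subset sum.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Part 1.} Let $t=\sum_{j\in J}a_j$, and let $e_1,e_2$ be the standard basis of $\R^2$. Choose
\[
(P_j,N_j)=\begin{cases}(c_je_1e_1^T,\ 2e_1e_1^T),&j\in J,\\ (2e_2e_2^T,\ c_je_2e_2^T),&j\notin J.\end{cases}
\]
Then $F$ is diagonal, each $P_j+N_j$ has a zero diagonal entry, and
\[
B_{11}\ge Mt-2n,\qquad -B_{22}\ge S-Mt-2n .
\]
By \eqref{eq:phi} and \eqref{eq:F}, for each probe there is $e\in\{e_1,e_2\}$ with $e^TF(\xi_i)e\ge\phi_i+1/(2D^3)$. Put $g=e^TG_ie$. Since $f(\xi_i)\le1/D$, we have $1/\omega_i-1/g\ge1/(3D^2)$, and so
\[
\frac{1+\tau_i/\omega_i}{1+\tau_i/g}\ge1+\frac1{12D^9}.
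\]
Take $b_i=\sqrt q\,e$ with $q=(1+D^{-10})\epsilon\omega_i(g+\tau_i)$. Then $q\le\epsilon$ and
\begin{equation}\label{eq:q}
(1+D^{-10})\epsilon\omega_i=\frac q{g+\tau_i}<\frac qg\le(1-D^{-10})\epsilon(\omega_i+\tau_i).
\end{equation}
By Lemma~\ref{lm:form}, these choices define the resolvent of a subspace $\cV$.

Shorten a probe window by $\epsilon^2$ at each end, and note that $\epsilon^2\le D^{-24}\epsilon\omega_i$. By \eqref{eq:q}, both expressions in \eqref{eq:nearprobe} are negative at the new left end and positive at the new right end. So both determinants in \eqref{eq:det} vanish in the shortened window.

The two eigenvalues of each $R_\zeta$ differ by at least $2$. If $r$ is one of them, \eqref{eq:nearzero} shows that both determinants change sign on $\zeta+[r-\frac12,r+\frac12]$. These two intervals lie in the two windows at $\zeta$, one in each, at distance at least $\frac12$ from the ends. We have found $d$ distinct roots of each determinant. By \eqref{eq:det}, they are all the $\gamma_j(\cV)$ and all the $\sigma_j(\cV)$. This proves Part~1.

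\emph{Part 2.} Let $\cV$ fit with margin $-\epsilon^2$, and write its resolvent as in \eqref{eq:form}.

We first bound the $b_i$. Let $\sigma\le\gamma$ be the two values that belong to the window at $\xi_i$. Then $\xi_i<\sigma\le\gamma\le\xi_i+\epsilon/2$. Lemma~\ref{lm:vec} gives a unit vector $v\in\cV$ with
\[
\sum_l v_l^2\,\frac{(\lambda'_l-\xi_i)^2}{\lambda'_l}\le\gamma+\frac{\xi_i^2}{\sigma}-2\xi_i\le\frac\epsilon2 .
\]
For $\lambda_l'\ne\xi_i$, the coefficient of $v_l^2$ is at least $1/(2D^5)$. Hence these $v_l^2$ add up to at most $D^5\epsilon$. Now $|b_i|$ is the distance from $\cV$ to the unit eigenvector of $\xi_i$. Therefore $|b_i|^2\le D^5\epsilon$, and \eqref{eq:nearzero} applies.

Next we bound the $R_\zeta$. Each node accounts for two entries of $\Lambda'$, each zero for two windows, and each probe for one entry and one window. Since nodes and zeros alternate, \eqref{eq:inertia} gives
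\[
\Omega\succ0\ \text{ at }\ \zeta_j^-+c_j+2\ \text{ and }\ \zeta_j^++2,\qquad
\Omega\prec0\ \text{ at }\ \zeta_j^--2\ \text{ and }\ \zeta_j^+-c_j-2 .
\]
By \eqref{eq:nearzero}, all eigenvalues of $P_j$ and $N_j$ are within $o(\rho/S)$ of $[-2,c_j+2]$. Thus $\rho\le S+2+o(\rho/S)$, which forces $\rho\le2S$. Consequently
\begin{equation}\label{eq:PN}
-3I\preceq P_j,\,N_j\preceq(c_j+3)I .
\end{equation}

We return to the values $\gamma,\sigma$ at $\xi_i$. They are not entries of $\Lambda'$, so they are roots of the first and second expression in \eqref{eq:nearprobe}, respectively. Let $g=\lambda_{\max}(G_i)$. Since $G_i^{-1}\succeq(1+\tau_i/g)(G_i+\tau_iI)^{-1}$,
\[
1+\frac{\tau_i}g\le(1+O(D^{-13}))\frac{\gamma-\xi_i}{\sigma-\xi_i}
\le(1+O(D^{-13}))\frac{\omega_i+\tau_i+\epsilon}{\omega_i-\epsilon}
=1+\frac{\tau_i}{\omega_i}+O(D^{-13}).
\]
Subtract $1$ and multiply by $f(\xi_i)/\tau_i\le D^7$. This yields $\lambda_{\max}(F(\xi_i))\ge\phi_i-O(D^{-6})$. By \eqref{eq:phi} and \eqref{eq:F},
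\begin{equation}\label{eq:three}
\lambda_{\min}(P_j+N_j)\le2,\qquad \lambda_{\max}(B)\ge Mt-4n,\qquad \lambda_{\max}(-B)\ge S-Mt-4n .
\end{equation}

It remains to read off a subset. By \eqref{eq:PN}, $P_j+3I$ and $N_j+3I$ are positive semidefinite and have norm at most $c_j+6$. By \eqref{eq:three}, both of their quadratic forms are at most $8$ at some unit vector $e$. Their difference $B_j=P_j-N_j$ therefore satisfies
\[
\|B_j\|\le c_j+6,\qquad |B_je|\le2\sqrt{8(S+6)}\le6\sqrt S .
\]
So one of the two eigenvalues of $B_j$ has modulus at most $6\sqrt S$. Let $J=\{j:\lambda_{\max}(B_j)>6\sqrt S\}$. For $j\in J$ we then have $\lambda_{\max}(-B_j)\le6\sqrt S$. Summing over $j$ gives
\[
\lambda_{\max}(B)\le\sum_{j\in J}c_j+6n\sqrt S,\qquad \lambda_{\max}(-B)\le S-\sum_{j\in J}c_j+6n\sqrt S .
\]
Together with \eqref{eq:three} and $\sqrt S=30nA$, this shows that $|t-\sum_{j\in J}a_j|\le10n\sqrt S/M=1/3$.
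\end{proof}

\section{Lower Bounds for Four or More Test Points}

The spectra found in Theorem~\ref{th:win} depend on the subset $J$. To remove this dependence we add one very large and one very small eigenvalue. The first raises every $\gamma_j$ to the right end of its window, and the second lowers every $\sigma_j$ to the left end.

\begin{lemma}\label{lm:heavy}
Let $\Lambda'$ be a list of length $d+2$. Suppose that its entries and the ends of $d$ windows lie in $[2,h]$, where $h\ge d$. Let $0<\eta\le1$, $L=8h^3/\eta$ and $s\ge4$. Form $\Lambda$ by adjoining to $\Lambda'$ the number $1/L$ and $s-3$ copies of $L$.
\begin{enumerate}
\item If a subspace for $\Lambda'$ fits with margin $\eta$, then $(\Lambda,(u_j),(\ell_j))$ is realizable.
\item If a subspace for $\Lambda$ fits with margin $0$, then a subspace for $\Lambda'$ fits with margin $-\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
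\emph{Part 1.} Let $V$ be an orthonormal basis matrix of the subspace, and let $\gamma_j,\sigma_j$ be its values. Let $\mathcal{C}\subset\R^{2d}$ be the closed cube with center $p_0=(u,\ell)$ and half-side $\eta/2$. For $p=(u',\ell')\in\mathcal{C}$,
\[
u_1'>\gamma_1>u_2'>\dots>u_d'>\gamma_d,\qquad \sigma_1>\ell_1'>\sigma_2>\dots>\sigma_d>\ell_d' .
\]
We use L\"owner's classical formula for a rank-one update. In an orthonormal eigenbasis of $V^T\Lambda'V$, define $y$ by
\[
y_i=\Big(\prod_j(u_j'-\gamma_i)\Big/\prod_{j\ne i}(\gamma_j-\gamma_i)\Big)^{1/2}.
\]
Then $H_+=V^T\Lambda'V+yy^T$ has eigenvalues $u_j'$, as one checks by evaluating its characteristic polynomial at the $\gamma_i$. In the same way we choose $w$ such that $H_-=V^T\Lambda'^{-1}V+ww^T$ has eigenvalues $1/\ell_j'$. Both vectors depend continuously on $p$. Taking traces gives $|y|^2,|w|^2\le h^2$.

Append to $V$ the row $y^T/\sqrt L$ for one copy of $L$, the row $w^T/\sqrt L$ for $1/L$, and zero rows for the other copies of $L$. The resulting matrix $Y$ satisfies
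\[
Y^TY=I+\frac{yy^T+ww^T}L,\qquad Y^T\Lambda Y=H_++\frac{ww^T}{L^2},\qquad Y^T\Lambda^{-1}Y=H_-+\frac{yy^T}{L^2}.
\]
Put $\theta=2h^2/L$. Since $H_\pm\succeq I/h$, each right side lies between its first term and $1+\theta$ times that term. Let $\Psi(p)$ list the values $\gamma_j$ and $\sigma_j$ of the column space of $Y$. The map $\Psi$ is continuous, and the Courant--Fischer theorem gives
\[
\|\Psi(p)-p\|_\infty\le2h\theta=\eta/2 .
\]
Thus $p\mapsto p_0+p-\Psi(p)$ maps $\mathcal{C}$ into itself. Brouwer's theorem provides a fixed point, and there $\Psi(p)=p_0$.

\emph{Part 2.} Split an orthonormal basis matrix $V$ of the subspace into the rows $V'$, $V_+$, $V_-$ that belong to $\Lambda'$, $L$, $1/L$. We have
\[
LV_+^TV_+\preceq V^T\Lambda V\preceq hI,\qquad LV_-^TV_-\preceq V^T\Lambda^{-1}V\preceq I .
\]
Hence $V'^TV'\succeq(1-2h/L)I$, while $V'^T\Lambda'^{\pm1}V'\preceq V^T\Lambda^{\pm1}V$. By the Courant--Fischer theorem, the column space $\cV'$ of $V'$ satisfies
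\[
\gamma_j(\cV')\le\frac{u_j}{1-2h/L}\le u_j+\eta,\qquad \sigma_j(\cV')\ge(1-2h/L)\ell_j\ge\ell_j-\eta ,
\]
as required.
\end{proof}

We can now state the main result.

\begin{theorem}\label{th:main}
Fix $s\ge4$. Given positive integers $a_1,\dots,a_n$ with sum $A$, put $d=5n+2$. In polynomial time one can compute a rational list $\Lambda$ of length $d+s$ and lists $\Gamma(t),\Sigma(t)$ of length $d$, affine in $t$ with rational coefficients, such that the following hold for $0\le t\le A$.
\begin{enumerate}
\item If $t$ is a subset sum, then $(\Lambda,\Gamma(t),\Sigma(t))$ is realizable.
\item If $(\Lambda,\Gamma(t),\Sigma(t))$ is realizable, then $t$ is within $1/3$ of a subset sum.
\item For every $t$, any two of the three lists can be completed to a realizable triple.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\Gamma(t)$ and $\Sigma(t)$ list the right and left ends of the windows \eqref{eq:win}. They are affine in $t$ by \eqref{eq:phi}. Form $\Lambda$ as in Lemma~\ref{lm:heavy}, with $h=2D^7$ and $\eta=\epsilon^2$. Each $f(\xi_i)$ is a quotient of products of $O(n)$ integers with $O(\log D)$ digits, so the computation takes polynomial time. The first two claims follow from Theorem~\ref{th:win} and Lemma~\ref{lm:heavy}. The relative order of all entries does not depend on $t$, and the triple at $t=0$ is realizable. The third claim therefore follows from Proposition~\ref{pr:pairs}.
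\end{proof}

By a \emph{checkable system} we mean a family of conditions on rational triples, labelled by strings of polynomial length, such that both the validity of a label and the truth of its condition can be decided in polynomial time. There may be exponentially many conditions, and they need not be linear. Horn's inequalities form such a system.

\begin{corollary}\label{cor:np}
For each fixed $s\ge4$, deciding whether a rational triple is realizable is NP-hard. If some checkable system characterizes the realizable triples, then $\mathrm{NP}=\mathrm{coNP}$.
\end{corollary}
\begin{proof}
For integer $t$, the triple of Theorem~\ref{th:main} is realizable exactly when $t$ is a subset sum. Deciding this is NP-complete \cite{Karp}. The label of a violated condition would certify that a triple is not realizable, and would place an NP-hard problem in coNP.
\end{proof}

The next consequence needs no assumption from complexity theory.

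\begin{corollary}\label{cor:comp}
For $s\ge4$ and $d=5n+2$, some line segment meets the set of realizable triples in at least $2^n$ connected components. Along this segment $\Lambda$ is fixed, and only two entries of each of $\Gamma$ and $\Sigma$ move.
\end{corollary}
\begin{proof}
Take $a_j=2^{j-1}$. Every integer in $[0,2^n-1]$ gives a realizable triple, and no midpoint of two consecutive integers does. Only the windows at $\xi_0$ and $\xi_{n+1}$ depend on $t$.
\end{proof}

Both corollaries remain true in the wider setting of \cite{Wang}, where $X$ may be infinite and $k$ may be singular. There $m$ and $d$ are the ranks of $k$ on $X$ and on $\mathbf{X}$, and $s$ is the rank of $k_0$. Indeed, the feature map $\Phi:X\to\R^m$ satisfies
\[
\int_{\mathbf{X}}\Phi\Phi^Td\mu=V\Sigma V^T\preceq\Lambda=\int_X\Phi\Phi^Td\mu
\]
for some $V$ with orthonormal columns, and $\hat k(x,y)=\Phi(x)^TVV^T\Phi(y)$. So $V^T\Lambda V$ has spectrum $\Gamma$, and $V^T\Lambda^{-1}V\preceq\Sigma^{-1}$. For the triples of Theorem~\ref{th:main}, the column space of $V$ thus fits the windows with margin $0$. This is all that the proof of the second claim of that theorem uses.

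Algorithm~\ref{alg} collects the steps of the construction.

\begin{algorithm}[!ht]
\caption{Construction of Three Spectra from a Subset Sum Instance}\label{alg}
\begin{algorithmic}[1]
\Require Positive integers $a_1,\dots,a_n$; an integer $t$ with $0\le t\le\sum_ja_j$; the number $s\ge4$ of test points.
\Ensure A triple $(\Lambda,\Gamma,\Sigma)$ that is realizable if and only if $t$ is a subset sum.
\State Compute the parameters \eqref{eq:par} and the points \eqref{eq:points}.
\State Compute $\omega_i=f(\xi_i)\phi_i$ from \eqref{eq:f} and \eqref{eq:phi}, and put $\tau_i=1/\xi_i$.
\State Let $\Gamma$ list the right ends and $\Sigma$ the left ends of the windows \eqref{eq:win}.
\State Put $L=64D^{81}$. Let $\Lambda$ list each node twice, each probe once, $1/L$ once, and $L$ with multiplicity $s-3$.
\end{algorithmic}
\end{algorithm}

\end{document}
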